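# Algorithms and Limits for Reconstructing Nearly Identical Haplotypes from SNP Fragments with Semi-Random Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Fu, Schweller, Yang, Zhao and Zhu modeled SNP fragments as copies of two haplotypes in which each site is wrong with probability at most $\alpha_1$ and missing with probability at most $\alpha_2$. Their algorithms need the haplotypes to differ at more than $2\alpha_1m$ of the $m$ sites. We study how small the number $\Delta$ of differing sites can be.

Let $\gamma=1-2\alpha_1-\alpha_2>0$ and $\lambda=\gamma^2/(1-\alpha_2)$, and suppose that each haplotype supplies at least a $w$ fraction of the $n$ fragments. Given these bounds and an integer $t\ge1$ with $\lambda\Delta\ge Ct(w\gamma)^{-6/t}$, our algorithm reconstructs any number of haplotypes exactly, with probability $0.99$. It needs $O((w\lambda)^{-1}\log(2m/w))+(2/\gamma)^{O(t)}w^{-O(1)}\log(2m/\Delta)$ fragments and time $O(nm)+(2m/(\gamma\Delta))^{O(t)}w^{-O(1)}$. The guarantee holds even if an adversary inspects all the errors and repairs any subset of them.

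Two lower bounds hold already for two haplotypes. For equal shares, $\alpha_2\le1/2$ and $m\ge2\Delta$, the number of fragments needed passes from polynomial in $1/\gamma$ to exponential in a power of $1/\gamma$ at $\Delta=\gamma^{-2\pm o(1)}$. For fixed positive error rates and a rare haplotype, a statistical query lower bound matches our running time, up to polynomial factors and a constant in the exponent.

## 1. Introduction

Haplotype reconstruction asks for unknown binary strings, given unlabeled fragments that contain both wrong and missing values. Chen et al. [7] proposed a probabilistic model for two haplotypes, gave linear time algorithms, and suggested an extension to multiple haplotypes. Their algorithms compare fragments by distance and require the fraction of differing sites to exceed twice the error rate. Closely related haplotypes do not meet this condition. A fragment may then contain far more errors than there are sites that separate the haplotypes.

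The model of [7] specifies only *upper bounds* on the error probabilities, so every site of every fragment can have its own rate. This is realistic, and it is the source of the difficulty. Suppose that half of the fragments of one haplotype are perfect and the others have error rate $\alpha_1$. Their covariance matrix then has an eigenvalue of at least $\alpha_1^2m$, while the squared distance to another haplotype is only $4\Delta$. The dominant structure in the data reflects quality, not origin.

We prove three results, in the notation of the abstract.

1. **Reconstruction (Theorem 8).** For every fixed $\eta>0$, a separation $\lambda\Delta\ge C_\eta(w\gamma)^{-\eta}$ allows exact reconstruction of any number of haplotypes, with time and number of fragments polynomial in $m$, $1/w$ and $1/\gamma$. For fixed rates with $\gamma>0$ and fixed $w$, a sufficiently large *constant* number of differing sites and $O(\log m)$ fragments suffice. The time is then $O(nm)$ once $\Delta\ge m^{1-c}$, for an absolute constant $c>0$.

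2. **A threshold for the original problem (Corollary 11).** Take two haplotypes with equal shares, $\alpha_2\le1/2$, $m\ge2\Delta$, fixed $0<\eta\le1$ and small $\gamma$. If $\Delta\ge\gamma^{-2-\eta}$, then $\gamma^{-O(1)}\log m$ fragments and polynomial time suffice. If $\Delta\le\gamma^{-2+\eta}$, every algorithm needs $\exp(\Omega(\gamma^{-\eta/3}))$ fragments.

3. **A computational barrier for two haplotypes (Corollary 14).** A rare haplotype can be hidden by letting the error rates vary in an arbitrarily short fixed interval. For example, take $w=1/m$ and $\Delta=\lceil\ln^2m\rceil$. Our algorithm uses polynomially many fragments and time $m^{O(\log m/\log\log m)}$. The statistical query complexity is $m^{\Omega(\log m/\log\log m)}$.

Information limits for haplotype assembly were studied in [6, 18, 23] for two haplotypes, known heterozygous sites and a common error rate. Those papers handle short fragments, which we do not. With a known constant flip rate, population recovery needs no separation at all [8], so both of our lower bounds are caused by the variation in the rates.

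The clustering theorems of [17, 20, 21] require the variation within a cluster to be small compared with the separation, and the example above violates this. We also show that no method based only on joint frequencies at a bounded number of sites can achieve our guarantee (Corollary 12). Other problems with helpful adversaries are treated in [1, 3, 4, 14, 22].

Our algorithm builds on Charikar, Steinhardt and Valiant [5], who fit one parameter per data point under a shared semidefinite constraint and then shrink a search radius. Kothari and Steinhardt [20] extended this approach to higher moments. Entrywise control of empirical moments comes from robust sparse estimation; see [9]. Our main new step is a fitting procedure (Lemma 6) that never compares fragments with a cluster mean. It competes with every nearby string on almost every row, and its analysis uses only the moments of a hidden noise matrix that the adversary cannot alter.

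Our lower bounds use moment matching, as in [24] and [10, 12, 13]. A tradeoff of the same shape is known for list-decodable Gaussian mean estimation [12], where most points are arbitrary outliers. In our hard instances every row is a legitimate fragment of one of two haplotypes.

## 2. A Semi-Random Model

We write the two alleles as $\pm1$ and a hole as $0$. The haplotypes are $G_1,\dots,G_k\in\{\pm1\}^m$. The input is a matrix $M\in\{-1,0,1\}^{n\times m}$ with rows $M[i]$. The entrywise product is denoted by $\circ$. For $y,y'\in[-1,1]^m$, put $dist(y,y')=\frac12\|y-y'\|_1$, which is the Hamming distance on haplotypes. For a set $\Gamma$ of rows, $vote(\Gamma)$ is the entrywise sign of their sum. We take the sign of $0$ to be $1$.

Throughout,
$$p=1-\alpha_2,\qquad \gamma=1-2\alpha_1-\alpha_2>0,\qquad \lambda=\gamma^2/p,$$
so that $\gamma^2\le\lambda\le\gamma\le p$. The condition $\gamma>0$ is necessary, since otherwise both alleles may be reported equally often at every site.

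Let $E$ be an $n\times m$ matrix with independent entries equal to $-1,0,1$ with probabilities $\alpha_1,\alpha_2,1-\alpha_1-\alpha_2$. Each entry has mean $\gamma$ and second moment $p$. We call row $i$ a *fragment of $G$* if
$$G[j]\,M[i,j]\ge E[i,j]\qquad\text{for all }j. \tag{1}$$
The haplotypes and the origin of each row are fixed before $E$ is drawn. An adversary then sees everything except the coins of the algorithm, and chooses any $M$ satisfying (1). This is a monotone adversary in the sense of [14].

**The Semi-Random Haplotype Reconstruction Problem:** We are given $M,\alpha_1,\alpha_2,w$ and $\Delta\le m$. Every row is a fragment of one of $G_1,\dots,G_k$, each $G_a$ is the origin of at least $wn$ rows, and $dist(G_a,G_b)\ge\Delta$ for $a\ne b$. Find the set $\{G_1,\dots,G_k\}$. The number $k\le1/w$ is not given. We write $\beta=\Delta/m$.

This contains the model of [7]. Suppose an entry is wrong with probability $q_1\le\alpha_1$ and missing with probability $q_2\le\alpha_2$. Generate it from a fresh uniform number using the thresholds $q_1$ and $q_1+q_2$. Generate $E[i,j]$ from the same number using $\alpha_1$ and $\alpha_1+\alpha_2$. Then (1) holds. The same coupling works if $q_1$ and $q_2$ depend on earlier entries.

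In running times, reading an entry, updating a counter and tossing a biased coin each take one step.

## 3. Technical Lemmas

We use the Chernoff, Hoeffding and Bernstein inequalities in the following forms.

**Lemma 1.** *([2]) Let $X$ be a sum of $n$ independent random variables.*

*(a) If they are $0,1$ variables, then $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$, and $\Pr(X\ge2\mu)\le e^{-\mu/3}$ for $\mu\ge\mathbb EX$.*

*(b) If they lie in $[-1,1]$, then $\Pr(|X-\mathbb EX|>\epsilon n)\le2e^{-\epsilon^2n/2}$.*

*(c) If each is within $2$ of its mean and $\mathrm{Var}\,X\le V$, then $\Pr(X\le\mathbb EX-a)\le e^{-a^2/(2V+4a/3)}$ for $a>0$.*

For a fragment $i$ of $G$, define its *noise* $W_i$ by $W_i[j]=G[j](E[i,j]-\gamma)/2$. These entries are independent, lie in $[-1,1]$, and have mean $0$ and variance at most $p$. The next lemma removes the adversary from the analysis.

**Lemma 2.** *If row $i$ is a fragment of $G$, then for every $y\in[-1,1]^m$,*
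$$\langle y-G,M[i]\rangle\le-2\gamma\,dist(y,G)+2\langle y-G,W_i\rangle.$$

**Proof:** We have $y[j]-G[j]=-G[j]\,|y[j]-G[j]|$. By (1), the left side is at most $-\sum_j|y[j]-G[j]|\,E[i,j]$, which equals the right side. ∎

Fix an integer $t\ge1$. A *functional* is a linear map to $\mathbb R$ from the polynomials of degree at most $2t$ in $x_1,\dots,x_m$, taken modulo $x_j^2=x_j$. It is determined by its values on the
$$B=\sum_{l\le2t}\binom ml$$
monomials $x_A=\prod_{j\in A}x_j$ with $|A|\le2t$. We write $\rho\succeq0$ if $\rho(f^2)\ge0$ for all $f$ of degree at most $t$, and $\rho\preceq\pi$ if $\pi-\rho\succeq0$. These are semidefinite constraints.

Put $|x|=\sum_jx_j$. A functional $\pi$ is *$s$-admissible* if
$$\pi\succeq0,\qquad\pi(1)=1,\qquad\pi(x_A)\ge0\ \ (|A|\le2t),\qquad\pi(|x|^l)\le s^l\ \ (1\le l\le2t).$$
For example, evaluation at a $0,1$ vector with at most $s$ ones is $s$-admissible.

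**Lemma 3.** *If $\rho\succeq0$, then $0\le\rho(x_j)\le\rho(1)$. If also $\rho(1)>0$ and $u[j]=\rho(x_j)/\rho(1)$, then $\langle u,z\rangle^{2t}\le\rho(\langle x,z\rangle^{2t})/\rho(1)$ for every $z\in\mathbb R^m$.*

**Proof:** Both $x_j$ and $1-x_j$ are their own squares. Next, let $a=\langle u,z\rangle$. The univariate polynomial $v^{2t}-a^{2t}-2ta^{2t-1}(v-a)$ is nonnegative, so it is a sum of squares. Substitute $v=\langle x,z\rangle$ and apply $\rho$. ∎

For $J=(j_1,\dots,j_{2t})\in\{1,\dots,m\}^{2t}$, write $W_i[J]=\prod_lW_i[j_l]$ and $x_J=\prod_lx_{j_l}$. A set $R$ of fragments of $G$ is *$\epsilon$-regular* if
$$\Big|\frac1{|R|}\sum_{i\in R}\big(W_i[J]-\mathbb EW_i[J]\big)\Big|\le\epsilon\qquad\text{for all }J.$$

**Lemma 4.** *A set $R$ of fragments of $G$ chosen independently of $E$ fails to be $\epsilon$-regular with probability at most $2m^{2t}e^{-\epsilon^2|R|/2}$.*

**Proof:** Apply Lemma 1(b) to each $J$. ∎

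**Lemma 5.** *Let $R$ be $\epsilon$-regular and $ps\ge t$. For every $h\in\{\pm1\}^m$ and every $s$-admissible $\pi$,*
$$\frac1{|R|}\sum_{i\in R}\pi\big(\langle h\circ x,W_i\rangle^{2t}\big)\le(6tps)^t+\epsilon s^{2t}.$$

**Proof:** Expand the power. Since $\pi(x_J)\ge0$, the left side is at most $\sum_J(|\mathbb EW_i[J]|+\epsilon)\pi(x_J)$, where the expectation is the same for all $i\in R$. The terms containing $\epsilon$ sum to $\epsilon\pi(|x|^{2t})\le\epsilon s^{2t}$.

Each $J$ partitions $\{1,\dots,2t\}$ according to which of its entries are equal. If some block is a singleton, then $\mathbb EW_i[J]=0$. Otherwise there are $l\le t$ blocks and $|\mathbb EW_i[J]|\le p^l$. For a given partition with $l$ blocks, the values $\pi(x_J)$ sum to at most $\pi(|x|^l)\le s^l$. The number of such partitions is at most $l^{2t}/l!\le e^tt^{2t-l}$. The remaining terms therefore sum to at most
$$\sum_{l=1}^te^tt^{2t-l}(ps)^l\le te^t(tps)^t\le(6tps)^t.$$
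This proves the lemma. ∎

The next lemma fits a separate vector to each row. Part (a) says that no single nearby string does noticeably better, even on a small group of rows. Part (b), together with Lemma 5, will show that the vectors cannot fit the noise.

**Lemma 6.** *Let $M\in\{-1,0,1\}^{n\times m}$ and $h\in\{\pm1\}^m$ be arbitrary, and let $s,T$ be positive integers. In time polynomial in $n,B,t,T$ and $\log s$, one can compute vectors $y_i=h-2h\circ u_i$ for $1\le i\le n$, with $u_i\in[0,1]^m$ and $\|u_i\|_1\le s$, such that the following hold.*

*(a) For every $G\in\{\pm1\}^m$ with $dist(G,h)\le s$,*
$$\sum_{i=1}^n\max\{0,\langle G-y_i,M[i]\rangle\}\le5sn/T.$$

*(b) There are $s$-admissible $\pi_1,\dots,\pi_T$ such that $\langle u_i,z\rangle^{2t}\le T\sum_{l=1}^T\pi_l(\langle x,z\rangle^{2t})$ for all $i$ and all $z\in\mathbb R^m$.*

**Proof:** Put $a_i=-2h\circ M[i]$, so that $\langle y_i-h,M[i]\rangle=\langle u_i,a_i\rangle$.

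> **Algorithm Fit**
>
> Input: $M,h,s,T,t$. Output: $y_1,\dots,y_n$.
>
> Set $u_i=0$ for all $i$. For $l=1$ to $T$, perform steps 1 to 3.
>
> 1. Let $b_i=\langle u_i,a_i\rangle$ for all $i$.
> 2. Maximize $\sum_i\rho_i(\langle x,a_i\rangle-b_i)$, to additive error $sn/T$, over functionals $\pi_l,\rho_1,\dots,\rho_n$ such that $\pi_l$ is $s$-admissible, $0\preceq\rho_i\preceq\pi_l$ and $\rho_i(|x|)\le s\rho_i(1)$.
> 3. For each $i$ with $\rho_i(1)\ge1/T$, let $u[j]=\rho_i(x_j)/\rho_i(1)$. Replace $u_i$ by $u$ if $\langle u,a_i\rangle>b_i$.
>
> Return $y_i=h-2h\circ u_i$ for all $i$.
>
> **End of Algorithm**

Lemma 3 and the last constraint in step 2 give $u_i\in[0,1]^m$ and $\|u_i\|_1\le s$. If $u_i$ was last changed in iteration $l$, then Lemma 3 and $\rho_i\preceq\pi_l$ give $\langle u_i,z\rangle^{2t}\le T\pi_l(\langle x,z\rangle^{2t})$. If it was never changed, then $u_i=0$. All terms of the sum in (b) are nonnegative, so (b) follows.

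Each $b_i$ starts at $0$, never decreases, and is at most $2s$. Hence in some iteration $\sum_ib_i$ grows by at most $2sn/T$. Consider the solution found in that iteration. A row with $\rho_i(1)<1/T$ contributes at most $2\rho_i(|x|)\le2s/T$ to the objective. Any other row contributes $\rho_i(1)(\langle u,a_i\rangle-b_i)$. Since $\rho_i(1)\le1$, this is at most the growth of $b_i$. So the optimum in that iteration is at most $(2+2+1)sn/T$.

Now let $\pi$ be evaluation at the indicator vector of the sites where $G$ and $h$ differ. Take $\rho_i=\pi$ for the rows whose current vector satisfies $\langle G-y_i,M[i]\rangle>0$, and $\rho_i=0$ for the others. This is feasible, and its objective value is the sum in (a). So (a) holds at the start of that iteration. Later updates only decrease the sum.

Step 2 is a semidefinite program in $O(nB)$ variables, all of which lie in $[-1,1]$. It has an explicit strictly feasible point of polynomial bit length: let $\pi_l$ be the expectation over independent bits of mean $\frac12m^{-2t-1}$, and let $\rho_i=\pi_l/2$. The ellipsoid method [16] therefore returns a feasible point of the required accuracy in polynomial time. The feasible region is the same in every iteration, and the objective may be rounded within the allowed error, so bit lengths do not accumulate. ∎

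## 4. When the Haplotypes Need Not Be Separated

We first find every frequent haplotype approximately. Nothing is assumed here about the other rows. For $0<w\le1$, define
$$T=\Big\lceil\frac{1000}{(w\gamma)^2}\Big\rceil,\qquad r=\Big\lceil\frac{6\cdot160^2\,t\,T^{3/t}}{\lambda}\Big\rceil,\qquad\epsilon=\Big(\frac\gamma{160}\Big)^{2t}T^{-3}. \tag{2}$$
Every $s\ge r$ satisfies $ps\ge t$ and
$$(6tps)^t+\epsilon s^{2t}\le2T^{-3}(\gamma s/160)^{2t}. \tag{3}$$

**Theorem 7.** *There is a deterministic algorithm, running in time polynomial in $n,B,t$ and $T$, that outputs strings $H_1,\dots,H_n$ and a list $\mathcal H$ of at most $2/w$ strings with the following property. Let $G$ be any haplotype for which $M$ contains an $\epsilon$-regular set $R$ of at least $wn$ fragments. Then some member of $\mathcal H$ is within distance $r/2$ of $G$, and $dist(H_i,G)\le r/10$ for all but at most $w\gamma|R|/4$ rows $i\in R$.*

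**Proof:** We maintain a short list and repeatedly halve its error.

> **Algorithm Refine**
>
> Input: $M,\alpha_1,\alpha_2,w,t$. Output: $H_1,\dots,H_n$ and $\mathcal H$.
>
> Let $\mathcal H=\{(1,\dots,1)\}$. Let $s_0$ be the least of $r,2r,4r,\dots$ that is at least $m$. For $s=s_0,s_0/2,\dots,r$, perform steps 1 to 4.
>
> 1. For each $h\in\mathcal H$, run Fit$(M,h,s,T,t)$ to obtain $y_i^h=h-2h\circ u_i^h$.
> 2. For each row $i$, let $y_i$ maximize $\langle y_i^h,M[i]\rangle$ among the vectors $y_i^h$, and let $H_i=\mathrm{sign}(y_i)$.
> 3. Call row $i$ *popular* if $dist(H_i,H_{i'})\le s/5$ for at least $wn/2$ rows $i'$. Stop if no row is popular.
> 4. Replace $\mathcal H$ by a maximal set of strings $H_i$ of popular rows with pairwise distances greater than $2s/5$.
>
> **End of Algorithm**

The balls of radius $s/5$ around the members of the new list are disjoint, and each contains the strings of at least $wn/2$ rows. Thus $|\mathcal H|\le2/w$ always holds. There are $O(\log 2m)$ stages, so Lemma 6 gives the time bound.

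We show by induction that each stage begins with some $h^*\in\mathcal H$ satisfying $dist(h^*,G)\le s$. This holds for $s_0$. In a given stage, let $v_h$ be the indicator vector of the sites where $h$ and $G$ differ, and let $s_h=\max\{s,dist(h,G)\}$. Call $i\in R$ *good* if

- (i) $\langle G-y_i^{h^*},M[i]\rangle\le\gamma s/40$;
- (ii) $|\langle h\circ u_i^h,W_i\rangle|\le\gamma s/160$ for all $h\in\mathcal H$;
- (iii) $|\langle h\circ v_h,W_i\rangle|\le\gamma s_h/160$ for all $h\in\mathcal H$.

**Claim 1.** At most $w\gamma|R|/4$ rows of $R$ are not good.

By Lemma 6(a), condition (i) fails for at most $200n/(\gamma T)\le200|R|/(w\gamma T)$ rows.

Fix $h\in\mathcal H$. Lemma 5 holds for all strings and admissible functionals at once, so it applies although they depend on the data. Lemma 6(b) with $z=h\circ W_i$, Lemma 5 and (3) give
$$\frac1{|R|}\sum_{i\in R}\langle h\circ u_i^h,W_i\rangle^{2t}\le\frac2T\Big(\frac{\gamma s}{160}\Big)^{2t}.$$
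By Markov's inequality, (ii) fails for this $h$ on at most $2|R|/T$ rows. Evaluation at $v_h$ is $s_h$-admissible. Hence Lemma 5 and (3) show that (iii) fails for this $h$ on at most $2|R|/T^3$ rows.

Summing over the at most $2/w$ members of $\mathcal H$ and adding the failures of (i), we get at most $208|R|/(w\gamma T)\le w\gamma|R|/4$ rows.

**Claim 2.** Every good row satisfies $dist(H_i,G)\le s/10$.

Let $y_i=y_i^h$ and $D=dist(y_i,G)$. Since $dist(y_i,h)\le s$, we have $s_h\le D+s$. Also
$$y_i-G=-2h\circ u_i^h+2h\circ v_h.$$
Step 2 and (i) give the first inequality below. Lemma 2, (ii) and (iii) give the second:
$$-\frac{\gamma s}{40}\le\langle y_i-G,M[i]\rangle\le-2\gamma D+\frac{\gamma s}{40}+\frac{\gamma(D+s)}{40}.$$
Thus $D\le3s/79\le s/20$. Each site where $H_i$ differs from $G$ contributes at least $1/2$ to $D$. This proves the claim.

By the two claims, there are at least $wn/2$ good rows, and their strings are pairwise within $s/5$. So every good row is popular. By maximality, the new list contains a string within $2s/5+s/10=s/2$ of $G$. This completes the induction. The last stage, with $s=r$, gives the theorem. ∎

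## 5. When the Haplotypes Are Separated

We now run Refine on a small random submatrix and use it only to group the rows.

**Theorem 8.** *There is an absolute constant $C$ with the following property. Let $t\ge1$ be an integer and $0<\delta<1$. Assume that*
$$\lambda\Delta\ge Ct\,(w\gamma)^{-6/t}\qquad\text{and}\qquad n\ge\frac C{w\lambda}\ln\frac{2m}{w\delta}+\Big(\frac2\gamma\Big)^{Ct}w^{-C}\ln\frac2{\beta\delta}.$$
*Then there is an algorithm that solves the semi-random haplotype reconstruction problem with probability at least $1-\delta$, in time*
$$O(nm)+\Big(\frac2{\beta\gamma}\Big)^{O(t)}(w\delta)^{-O(1)}.$$

**Proof:** Let $w'=w/4$, and define $T,r,\epsilon$ by (2) with $w'$ in place of $w$. Put
$$\ell=\ln\frac{10}{w\delta},\qquad\Delta'=4r+16\ell,\qquad\bar m=\frac{2\Delta'}\beta,$$
$$N=\Big\lceil\frac{22}{w\lambda}\ln\frac{10m}{w\delta}+\frac4{w\epsilon^2}\ln\frac{20\bar m^{2t}}{w\delta}\Big\rceil.$$
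Since $T=O((w\gamma)^{-2})$ and $\epsilon^{-2}=(160/\gamma)^{4t}T^6$, the assumptions give $\Delta\ge2r$ and $n\ge N$ when $C$ is large enough.

> **Algorithm Reconstruct**
>
> Input: $M,\alpha_1,\alpha_2,w,\Delta,t,\delta$. Output: a set of haplotypes.
>
> 1. Keep each row independently with probability $N/n$, and each site independently with probability $\min\{1,\Delta'/\Delta\}$. Stop if more than $2N$ rows or more than $\bar m$ sites are kept.
> 2. Run Refine with share $w'$ on the kept submatrix.
> 3. Among the rows that are popular in its last stage, join $i$ and $i'$ if $dist(H_i,H_{i'})\le r$.
> 4. For each connected component $\Gamma$, output $vote(\Gamma)$, computed on all $m$ sites.
>
> **End of Algorithm**

Let $n'$ be the number of kept rows, and let $R_a$ be the set of kept rows with origin $G_a$.

**Claim 3.** With probability at least $1-\delta$, the algorithm does not stop in step 1, and for all $a$:

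- (a) $|R_a|\ge wN/2\ge w'n'$;
- (b) $G_a$ differs from every other haplotype at $2r$ or more kept sites;
- (c) $R_a$ is $\epsilon$-regular on the kept sites;
- (d) $\sum_{i\in R_a}E[i,j]>\gamma|R_a|/2$ at each of the $m$ sites.

By Lemma 1(a), the algorithm stops in step 1 with probability at most $e^{-N/3}+e^{-\Delta'/3}\le\delta/5$. Some $|R_a|$ is below $wN/2$ with probability at most $e^{-wN/8}/w\le\delta/10$.

If $\Delta'\ge\Delta$, all sites are kept and (b) holds. Otherwise each pair of haplotypes retains at least $\Delta'\ge4r$ differences in expectation. So (b) fails with probability at most $e^{-\Delta'/8}/w^2\le\delta/10$.

Condition on any choice of rows and sites with these properties. The choice is independent of $E$. By Lemma 4, (c) fails with probability at most $2\bar m^{2t}e^{-\epsilon^2wN/4}/w\le\delta/10$. By Lemma 1(c) and $\gamma\le p$, (d) fails for given $a$ and $j$ with probability at most $e^{-3\lambda|R_a|/32}\le e^{-\lambda wN/22}$. The sum of this over $a$ and $j$ is at most $\delta/10$. The claim follows.

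**Claim 4.** On the event of Claim 3, there are exactly $k$ components. They can be numbered so that $\Gamma_a$ and $R_a$ differ in at most $w'\gamma n'/4$ rows.

Here distances refer to the kept sites. The proof of Theorem 7 applies to every $R_a$. In the last stage, at most $w'\gamma n'/4$ rows in total are not good. Every good row is popular, and its string is within $r/10$ of its own haplotype.

A popular row has at least $w'n'/2$ rows within distance $r/5$, and one of them must be good. So its string is within $3r/10$ of some haplotype. Two popular rows near the same haplotype are within $3r/5$ of each other. By (b), two popular rows near different haplotypes are at least $7r/5$ apart. Hence there is one component $\Gamma_a$ for each $G_a$, and its good rows are exactly the good rows of $R_a$. This proves the claim.

By (1), (a), (d) and Claim 4, every site $j$ satisfies
$$G_a[j]\sum_{i\in\Gamma_a}M[i,j]\ge\sum_{i\in R_a}E[i,j]-\frac{w'\gamma n'}4>\frac{\gamma|R_a|}2-\frac{\gamma|R_a|}4>0.$$
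Thus $vote(\Gamma_a)=G_a$.

Steps 1 and 4 take time $O(nm)$. We have $\Delta'/t\le(4r/t)(1+\ell/t)$, so the number of monomials on the kept sites is
$$B\le\Big(\frac{e\bar m}{2t}\Big)^{2t}\le\Big(\frac{4er}{\beta t}\Big)^{2t}e^{2\ell}\le\Big(\frac{O(1)}{\beta\gamma^2}\Big)^{2t}T^6\Big(\frac{10}{w\delta}\Big)^2.$$
Therefore $B$, $t$, $T$ and $N/\ln(3m)$ are all at most some $F=(2/(\beta\gamma))^{O(t)}(w\delta)^{-O(1)}$. Steps 2 and 3 take time $(F\ln3m)^c$ for an absolute constant $c$. This is at most $F^{2c}+(\ln3m)^{2c}=F^{2c}+O(m)$. ∎

The choice $t=\lceil6/\eta\rceil$ gives the polynomial bounds in the introduction. For fixed rates, $w$ and $\delta$, the choice $t=1$ gives time $O(nm)+\beta^{-O(1)}$, which is $O(nm)$ when $\Delta\ge m^{1-c}$. The choice $t=\lceil\ln(2/(w\gamma))\rceil$ lowers the required separation to $O(\lambda^{-1}\ln(2/(w\gamma)))$.

## 6. When Two Haplotypes Are Too Similar

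Our lower bounds use *sampled instances*, in which the rows are independent and identically distributed. Each row comes from the second haplotype with probability $w\le1/2$ and from the first otherwise. It then draws its own error rates, subject to the bounds $\alpha_1$ and $\alpha_2$. Given the origins and rates, all entries are independent. These instances therefore lie in the model of [7] and use no adaptive adversary. Both shares are at least $w/2$ except with probability $2e^{-wn/8}$, so Theorem 8 applies to them with share $w/2$.

Let $G^D$ be the haplotype that is $-1$ on the set $D$ and $1$ elsewhere. Put
$$L=\ln(2/w),\qquad\theta=\gamma/p.$$
An entry has *bias* $\mu$ if it is a hole with probability $\alpha_2$ and equals $\pm1$ with probability $p(1\pm\mu)/2$. Any bias $\mu\ge\theta$ is allowed at a site with allele $1$, and any $\mu\le-\theta$ is allowed at a site with allele $-1$. We write $[\mu]$ for the point mass at $\mu$.

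**Lemma 9.** *Let $\theta<b\le1$, and let $d$ be an integer with $1\le d\le L\sqrt{(b-\theta)/(8\theta)}$. There are probability distributions $\nu,\nu'$ on $[\theta,b]$ such that $w[-\theta]+(1-w)\nu$ and $\nu'$ have the same first $d$ moments.*

**Proof:** Let $P$ be the Chebyshev polynomial of degree $d$, rescaled to $[\theta,b]$. It alternates between $1$ and $-1$ at points $\mu_0<\dots<\mu_d$ of this interval. Lagrange interpolation gives numbers $c_i$ with $f(-\theta)=\sum_ic_if(\mu_i)$ for all polynomials $f$ of degree at most $d$.

The $c_i$ sum to $1$. They alternate in sign because $-\theta<\mu_0$. Using $\operatorname{arccosh}(1+v)\le\sqrt{2v}$, we get
$$\sum_i|c_i|=|P(-\theta)|=\cosh\Big(d\operatorname{arccosh}\Big(1+\frac{4\theta}{b-\theta}\Big)\Big)\le\cosh L\le\frac2w-1.$$
Let $c_i^+$ and $c_i^-$ be the positive and negative parts of $c_i$. Then $q=1-w\sum_ic_i^+\ge0$. Take
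$$\nu'=w\sum_ic_i^+[\mu_i]+q[\theta],\qquad(1-w)\nu=w\sum_ic_i^-[\mu_i]+q[\theta].$$
Both $\nu$ and $\nu'$ have total mass $1$, and the interpolation identity gives the equality of moments. ∎

**Theorem 10.** *Let $K\ge1$ satisfy $9K^2\theta\le1$ and $\lambda\Delta\le L/(900K^3)$, and let $m\ge2\Delta$. Any algorithm that succeeds with probability at least $2/3$ on every sampled instance with two haplotypes at distance $\Delta$ needs $n\ge2^{KL}/9$ fragments.*

**Proof:** Apply Lemma 9 with $d=\lfloor KL\rfloor$ and $b=(1+8K^2)\theta\le9K^2\theta$. Let $\mathcal P$ be the law of $\Delta$ entries that are independent given a common bias drawn from $w[-\theta]+(1-w)\nu$. Define $\mathcal P'$ in the same way from $\nu'$.

Relative to bias $0$, a string $S$ of $\Delta$ independent entries of bias $\mu$ has density
$$\prod_j(1+\mu S[j])=\sum_A\mu^{|A|}\prod_{j\in A}S[j].$$
Under bias $0$ these products are orthogonal, with squared norms $p^{|A|}$. In the difference of the densities of $\mathcal P$ and $\mathcal P'$, the terms with $|A|\le d$ cancel. Its squared norm is therefore at most
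$$4\sum_{l>d}\binom\Delta l(pb^2)^l\le4\sum_{l>d}\Big(\frac{81eK^3\lambda\Delta}L\Big)^l\le4\sum_{l>d}4^{-l}\le\frac{16}3\,4^{-KL}.$$
Here we used $\binom\Delta l\le(e\Delta/l)^l$, $l\ge KL$ and $p\theta^2=\lambda$. By the Cauchy–Schwarz inequality, $\mathcal P$ and $\mathcal P'$ have total variation distance at most $\frac32\,2^{-KL}$.

Choose disjoint sets $D,D'$ of $\Delta$ sites. The first instance has haplotypes $G^\emptyset$ and $G^D$. On $D$, a fragment of $G^D$ has bias $-\theta$, and a fragment of $G^\emptyset$ draws a common bias from $\nu$. On $D'$, every fragment independently draws a common bias from $\nu'$. All other sites have bias $1$. The second instance exchanges the roles of $D$ and $D'$.

On $D\cup D'$ the two row laws are $\mathcal P\otimes\mathcal P'$ and $\mathcal P'\otimes\mathcal P$. So the two matrix laws are within total variation distance $3n2^{-KL}$. The correct answers differ, so this quantity must be at least $1/3$. ∎

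**Corollary 11.** *Fix $0<\eta\le1$. Consider sampled instances with $w=1/2$, $\alpha_2\le1/2$, $m\ge2\Delta$, and $\gamma$ sufficiently small in terms of $\eta$.*

*(a) If $\Delta\ge\gamma^{-2-\eta}$, then $\gamma^{-O(1/\eta)}\log m$ fragments and time $(m/\gamma)^{O(1/\eta)}$ suffice for success probability $0.99$.*

*(b) If $\Delta\le\gamma^{-2+\eta}$, then success probability $2/3$ requires $\exp(\Omega(\gamma^{-\eta/3}))$ fragments.*

**Proof:** For (a), use Theorem 8 with $t=\lceil12/\eta\rceil$. For (b), note that $\lambda\Delta\le2\gamma^\eta$ and $\theta\le2\gamma$, and use Theorem 10 with $K=\gamma^{-\eta/3}/12$. ∎

There is no such threshold when all rates equal their bounds. With equal shares, a column then has mean $\pm\gamma$ at a homozygous site and $0$ at a heterozygous site. The product of two heterozygous columns has mean $\pm\gamma^2$, according to their phase. So $O(\gamma^{-4}\log m)$ fragments suffice for every $\Delta$.

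Lemma 9 also shows that the method of moments cannot replace Algorithm Fit.

**Corollary 12.** *Let $\alpha_1>0$ and $1\le d\le\frac12L\sqrt{\alpha_1/\gamma}$. For every $m$, there is a sampled instance with two haplotypes that differ at all sites, in which any $d$ sites of a fragment have the same joint law as in a certain instance with one haplotype.*

**Proof:** Use Lemma 9 with $b=1$, noting that $(1-\theta)/\theta=2\alpha_1/\gamma$. Give all sites of a fragment a common bias, drawn from $w[-\theta]+(1-w)\nu$ in one instance and from $\nu'$ in the other. The probability of any pattern on $d$ sites is a polynomial of degree at most $d$ in the bias. ∎

The bound on $d$ grows without limit as $w\to0$. Theorem 8 with $t=1$ nevertheless solves both instances in polynomial time once $m\ge(2/(w\gamma))^{O(1)}$.

## 7. When One Haplotype Is Rare

We finally consider whether the exponent in Theorem 8 must grow. A *statistical query algorithm* [15, 19] does not see individual fragments. It adaptively submits functions $\varphi$ of a fragment with values in $[-1,1]$. For each, it receives an arbitrary number within a tolerance $\tau$ of $\mathbb E\varphi$. If it makes $Q$ queries, we call $Q/\tau$ its *complexity*.

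Fix $0\le\alpha_0<\alpha_1<1/2$, let $\alpha_2=0$, and put
$$\kappa=1-\alpha_0-\alpha_1,\qquad\omega=\alpha_1-\alpha_0,\qquad\sigma^2=1-\kappa^2,\qquad a=2\kappa/\omega>2.$$

**Theorem 13.** *Let $d$ be an integer with $1\le d\le\Delta$ and $2w(ea\Delta/d)^d\le1$. For each set $D$ of $\Delta$ sites, there is a sampled instance with haplotypes $G^\emptyset,G^D$ and all error rates in $[\alpha_0,\alpha_1]$, such that the following hold.*

*(a) If $d=\Delta$, the law of a fragment does not depend on $D$.*

*(b) If $\zeta=4e\Delta^2/(\sigma^2md)\le1/4$, every statistical query algorithm that solves each of these instances with probability at least $2/3$ has complexity at least $\zeta^{-d/2}$.*

**Proof:** A fragment of $G^D$ has bias $-\kappa$ on $D$ and $\kappa$ elsewhere. A fragment of $G^\emptyset$ first draws $v\in\{\pm1\}^D$, whose density relative to the uniform law is
$$1-\frac w{1-w}\sum_{A\subseteq D,\ 1\le|A|\le d}(-a)^{|A|}\prod_{j\in A}v_j.$$
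This function has mean $1$. It is nonnegative because the sum is at most $(ea\Delta/d)^d$ in absolute value. The fragment then has bias $\kappa+\omega v_j$ at each $j\in D$ and bias $\kappa$ elsewhere. Every error rate is $\alpha_0$, $\alpha_1$ or their average.

Let $\mathbb E_D$ refer to this law of a fragment $S$, and $\mathbb E_0$ to independent entries of bias $\kappa$. The functions $\chi_A(S)=\prod_{j\in A}\big((S[j]-\kappa)/\sigma\big)$ form an orthonormal basis under $\mathbb E_0$. If $A\not\subseteq D$, then $\mathbb E_D\chi_A=0$. For nonempty $A\subseteq D$,
$$\sigma^{|A|}\,\mathbb E_D\chi_A=(1-w)\,\omega^{|A|}\,\mathbb E\prod_{j\in A}v_j+w(-2\kappa)^{|A|}.$$
This is $0$ if $|A|\le d$ and $w(-2\kappa)^{|A|}$ otherwise. Part (a) follows.

For (b), we average over the hidden set, following the idea used for hidden subspaces in [11]. Write a query as $\varphi=\sum_A\hat\varphi_A\chi_A$, where $\sum_A\hat\varphi_A^2\le1$. For uniformly random $D$ we have $\Pr(A\subseteq D)\le\beta^{|A|}$. By the Cauchy–Schwarz inequality, the average of $|\mathbb E_D\varphi-\mathbb E_0\varphi|$ over $D$ is at most
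$$w\sum_{l>d}\Big(\frac{2\beta}\sigma\Big)^l\binom ml^{1/2}\le w\sum_{l>d}\zeta^{l/2}\le\frac12\zeta^{d/2}.$$

Answer each query with $\mathbb E_0\varphi$ whenever this is legal. Fix the coins of the algorithm, and consider the run in which every answer is $\mathbb E_0\varphi$. Its queries and its output do not depend on $D$. By Markov's inequality, some answer in this run is illegal for at most a $Q\zeta^{d/2}/(2\tau)$ fraction of the sets $D$.

The output of this run is correct for at most one $D$. Since $\zeta\le1/4$ forces $m\ge40\Delta$, there are at least $40$ choices of $D$. Hence $2/3\le1/40+Q\zeta^{d/2}/(2\tau)$, which proves (b). ∎

Part (a) shows that for $m>\Delta$ and $\Delta\le\ln(1/(2w))/\ln(ea)$, no number of fragments suffices. Above a constant multiple of $L$, the cost is as follows.

**Corollary 14.** *Fix $\alpha_0<\alpha_1$ as above, and consider sampled instances with two haplotypes. Assume that $\Lambda=\Delta/L$ exceeds a constant depending on $\alpha_0$ and $\alpha_1$. Put $t^*=L/\ln\Lambda$.*

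*(a) The haplotypes can be reconstructed with probability $0.99$ from $w^{-O(1)}\log m$ fragments, in time $O(nm)+w^{-O(1)}\beta^{-O(1+t^*)}$.*

*(b) Either $\beta^{-t^*}\le\max\{\beta^{-4},(2/w)^4\}$, so that the time in (a) is polynomial, or every statistical query algorithm with success probability $2/3$ has complexity at least $\beta^{-t^*/32}$. This holds even if all error rates lie in $[\alpha_0,\alpha_1]$.*

**Proof:** For (a), take $t=\lceil12t^*\rceil$. For large $\Lambda$ we have $t\le2L$ and $(2/w)^{6/t}\le\sqrt\Lambda$. With share $w/2$, Theorem 8 then requires a separation of $O(L\sqrt\Lambda)$, which is at most $\Delta$. Also $(2/\gamma)^{O(t)}=w^{-O(1)}$.

For (b), the first alternative holds if $t^*<4$ or $\beta>\Lambda^{-4}$, because $\Lambda^{t^*}=2/w$. Otherwise let $d=\lfloor t^*/4\rfloor\ge t^*/8$. For large $\Lambda$,
$$d\ln\frac{ea\Delta}d\le\frac{t^*}4\ln(8ea\Lambda\ln\Lambda)\le\frac L2\le\ln\frac1{2w},$$
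and
$$\zeta\le\frac{32e}{\sigma^2}\,\beta\Lambda\ln\Lambda\le\beta\Lambda^2\le\sqrt\beta\le\frac14.$$
Theorem 13(b) gives complexity at least $\beta^{-d/4}\ge\beta^{-t^*/32}$. ∎

Theorem 10 and Theorem 13(a) apply to all algorithms. Theorem 13(b) and Corollary 14(b) apply only to statistical query algorithms, so they are evidence that the running time is optimal, not a proof of it. The constants in our algorithm are large, and we have not implemented it.
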